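# A One-Potential Proof of the Mistake Bound for Iterative Parameter Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative parameter mixing trains a structured perceptron on several shards of data in parallel and averages the weights after every epoch. McDonald, Hall and Mann (2010) showed that its weighted number of mistakes on separable data is at most $R^2/\gamma^2$. Their proof, like that of a 2026 generalization, carries two estimates through the algorithm and then plays one against the other. We prove the same theorem, with the same constant and for arbitrary mixture coefficients, from one quantity: the squared distance to a scaled separator, a potential long known for the serial perceptron. The proof consists of one expanded square and one telescoping sum.

## 1 Introduction

The perceptron (Rosenblatt, 1958; Collins, 2002) is a standard way to learn linear models for tagging, parsing and other structured tasks. Each training example requires a call to an inference routine, so it is natural to spread the examples over many machines. McDonald et al. (2010) showed that averaging the machines' weights once, at the end of training, can fail to separate a separable data set. Their main result, Theorem 3 of that paper, says that averaging after every epoch retains the classical mistake bound, provided each mistake is weighted by the mixture coefficient of its shard.

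In this paper we give a simpler proof of that result. There is a single point that every shard approaches whenever it makes a mistake, and by convexity, averaging preserves the shards' mean progress toward it. The resulting argument 1) tracks one quantity instead of two, 2) needs neither the Cauchy–Schwarz inequality nor a quadratic inequality in the number of mistakes, and 3) relies on no earlier convergence result.

## 2 Related Work

The best-known analysis of the perceptron is that of Novikoff (1962), which Collins (2002) carried over to structured outputs. It bounds the inner product of the weights with a separator from below and their squared norm from above. McDonald et al. (2010) show that each bound survives mixing. Jain et al. (2026) extend the result to stale updates, partial participation and noisy links, again with these two bounds. These are the two proofs with which we compare ours. Komiyama et al. (2014) also give mistake and loss bounds for iterative mixing, in a study of contaminated shards; we have not examined their proofs.

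Both of our ingredients are old. Measuring progress by the distance to a solution goes back at least to the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954). Our potential, including its scale $R^2/\gamma$ and inequality (1) below, comes from the textbook treatment of the serial perceptron by Duda and Hart (1973; see Duda et al., 2001, Section 5.5.2). Combining such a distance with averaging is standard for string-averaging projection methods (Censor et al., 2001), and a similar idea appears in the analysis of local stochastic gradient descent under interpolation (Qin et al., 2022). Our contribution is the observation that these ingredients give the weighted mistake bound directly and with no loss. We do not know of an earlier proof of the theorem in this form.

## 3 Structured Perceptron

Let $\mathcal T=\{(\mathbf x_t,\mathbf y_t)\}$ be a finite training set, $\mathcal Y_t$ the set of candidate outputs for $\mathbf x_t$ (which includes $\mathbf y_t$), and $\mathbf f(\mathbf x,\mathbf y)\in\mathbb R^M$ a feature map. Figure 1 shows one pass of the perceptron. Ties are broken by any fixed rule.

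> **Epoch**$(\mathcal T,\mathbf w)$
> 1. For each $(\mathbf x_t,\mathbf y_t)\in\mathcal T$ in turn:
>    - predict $\mathbf y'=\arg\max_{\mathbf y\in\mathcal Y_t}\mathbf w\cdot\mathbf f(\mathbf x_t,\mathbf y)$;
>    - if $\mathbf y'\ne\mathbf y_t$ (a *mistake*), add $\mathbf f(\mathbf x_t,\mathbf y_t)-\mathbf f(\mathbf x_t,\mathbf y')$ to $\mathbf w$.
> 2. Return $\mathbf w$.

*Figure 1: One epoch of the structured perceptron.*

Consider all differences $\mathbf d=\mathbf f(\mathbf x_t,\mathbf y_t)-\mathbf f(\mathbf x_t,\mathbf y')$ with $\mathbf y'\in\mathcal Y_t\setminus\{\mathbf y_t\}$. We call $\mathcal T$ *separable with margin* $\gamma>0$ if some unit vector $\mathbf u$ has $\mathbf u\cdot\mathbf d\ge\gamma$ for all of them, and we let $R$ be an upper bound on their norms. We may assume $R>0$, since otherwise separability leaves no incorrect candidates and hence no mistakes.

Whenever a mistake adds $\mathbf d$ to the current weights $\mathbf w$, we have

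$$\mathbf w\cdot\mathbf d\le0,\qquad \mathbf u\cdot\mathbf d\ge\gamma,\qquad \|\mathbf d\|\le R. \tag{$*$}$$

The first inequality holds because the prediction scored at least as high as the correct output. The other two are the definitions of $\gamma$ and $R$.

**Theorem 1** (Novikoff, 1962; Collins, 2002)**.** *Started from $\mathbf 0$ on data separable with margin $\gamma$, the perceptron makes at most $R^2/\gamma^2$ mistakes over any number of epochs.*

*Proof.* This is the one-shard case of Theorem 2, whose proof does not use it. □

## 4 Distributed Structured Perceptron

We first state and prove the bound, and then compare the proof with earlier ones and draw its consequences.

### 4.1 Iterative Parameter Mixing

Figure 2 gives the algorithm of McDonald et al. (2010). The mixture coefficients satisfy $\mu_{i,n}\ge0$ and $\sum_i\mu_{i,n}=1$. They are otherwise arbitrary, and may depend on the mistakes observed.

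> 1. Split $\mathcal T$ into shards $\mathcal T_1,\dots,\mathcal T_S$ and set $\mathbf w_0=\mathbf 0$.
> 2. For $n=1,\dots,N$:
>    - compute $\mathbf w_{i,n}=\mathrm{Epoch}(\mathcal T_i,\mathbf w_{n-1})$ for all $i$ in parallel;
>    - set $\mathbf w_n=\sum_i\mu_{i,n}\mathbf w_{i,n}$.
> 3. Return $\mathbf w_N$.

*Figure 2: Iterative parameter mixing.*

**Theorem 2** (McDonald et al., 2010, Theorem 3)**.** *Run the algorithm of Figure 2 on data separable with margin $\gamma$, and suppose shard $i$ makes $k_{i,n}$ mistakes in epoch $n$. Then for every $N$,*

$$\sum_{n=1}^N\sum_{i=1}^S\mu_{i,n}k_{i,n}\le\frac{R^2}{\gamma^2}.$$

*Proof.* Let $\mathbf v=(R^2/\gamma)\,\mathbf u$, and consider the convex function $\Phi(\mathbf w)=\|\mathbf w-\mathbf v\|^2/R^2$. By $(*)$, every mistake lowers $\Phi$ by at least one:

$$\Phi(\mathbf w)-\Phi(\mathbf w+\mathbf d)
=\frac{2\,\mathbf v\cdot\mathbf d-2\,\mathbf w\cdot\mathbf d-\|\mathbf d\|^2}{R^2}
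\ge\frac{2R^2-0-R^2}{R^2}=1. \tag{1}$$

In epoch $n$, shard $i$ moves from $\mathbf w_{n-1}$ to $\mathbf w_{i,n}$, so $k_{i,n}\le\Phi(\mathbf w_{n-1})-\Phi(\mathbf w_{i,n})$. Convexity gives $\sum_i\mu_{i,n}\Phi(\mathbf w_{i,n})\ge\Phi(\mathbf w_n)$. Hence

$$\sum_{n=1}^N\sum_{i=1}^S\mu_{i,n}k_{i,n}
\le\sum_{n=1}^N\big(\Phi(\mathbf w_{n-1})-\Phi(\mathbf w_n)\big)
=\Phi(\mathbf 0)-\Phi(\mathbf w_N)\le\frac{R^2}{\gamma^2}, \tag{2}$$

since $\Phi(\mathbf 0)=R^2/\gamma^2$ and $\Phi\ge0$. □

### 4.2 Analysis

The only outside fact in the proof is the convexity of the squared Euclidean norm, which both earlier proofs also use. Table 1 lists the steps of the three arguments. To compare like with like, we specialize the proof of Jain et al. (2026) to zero delay and zero noise.

| | McDonald et al. | Jain et al. | Section 4.1 |
|---|---|---|---|
| Quantities tracked | $\mathbf u\cdot\mathbf w$ and $\lVert\mathbf w\rVert^2$ | $\mathbf u\cdot\mathbf w$ and $\lVert\mathbf w\rVert^2$ | $\Phi$ |
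| Estimates within a shard | two (A1, A2) | two (Lemma 1) | one |
| Estimates across a mixing step | two | two (Lemma 2) | one |
| Accumulation over epochs | two inductions (IH1, IH2) | two telescoping sums | one telescoping sum |
| Final step | Cauchy–Schwarz, then a quadratic inequality | Cauchy–Schwarz, then a quadratic inequality | $\Phi\ge0$ |

*Table 1: Three proofs of Theorem 2.*

The saving has a simple source. Expanding the square gives

$$\Phi(\mathbf w)=\frac{\|\mathbf w\|^2}{R^2}-\frac{2\,\mathbf u\cdot\mathbf w}{\gamma}+\frac{R^2}{\gamma^2}.$$

Thus only one fixed combination of the two classical quantities has to be controlled. That combination is a square, so no separate argument is needed to relate them at the end. It can be read as a budget, which starts at $R^2/\gamma^2$ and pays for each weighted mistake as it occurs.

The convergence guarantees follow at once. If an epoch has no mistakes, its starting vector predicts every training output correctly and never changes again. Consider any other epoch. Under uniform mixing, $\mu_{i,n}=1/S$, it contributes at least $1/S$ to the left side of (2), so there are at most $SR^2/\gamma^2$ such epochs. Under error-proportional mixing, $\mu_{i,n}=k_{i,n}/\sum_jk_{j,n}$, its contribution is a weighted mean of positive integers. This is at least one, so there are at most $R^2/\gamma^2$ such epochs. The arithmetic–geometric mean inequality, which McDonald et al. use for this step, is not needed.

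### 4.3 Variants

Theorem 2 does not depend on this section. We include two variants to show that the proof stays short when the algorithm changes.

**Stale weights.** Suppose shard $i$ begins epoch $n$ from $\mathbf w_{n-1-s}$, for a delay $s=s_{i,n}\in\{0,\dots,\tau\}$, where $\mathbf w_m=\mathbf 0$ for $m\le0$. Suppose also that in every epoch the shards with delay $s$ have total coefficient $\alpha_s$. This is the noiseless model of Jain et al. (2026), with their padding terms regarded as shards that make no updates. Inequality (1) and convexity now give

$$\sum_i\mu_{i,n}k_{i,n}\le\sum_{s=0}^{\tau}\alpha_s\big(\Phi(\mathbf w_{n-1-s})-\Phi(\mathbf w_n)\big).$$

Summed over $n=1,\dots,N$, the difference for delay $s$ telescopes to

$$\sum_{m=-s}^{0}\Phi(\mathbf w_m)-\sum_{m=N-s}^{N}\Phi(\mathbf w_m)\le(s+1)\,\Phi(\mathbf 0).$$

This recovers their noiseless bound of $(1+\sum_s s\alpha_s)R^2/\gamma^2$ weighted mistakes.

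**Passive-aggressive updates.** McDonald et al. remark, without proof, that guarantees can also be given for passive-aggressive learning. With unit costs, an update on a difference $\mathbf d$ with loss $\ell=1-\mathbf w\cdot\mathbf d>0$ adds $\eta\mathbf d$ to $\mathbf w$, where $\eta=\ell/\|\mathbf d\|^2$. Let $\Psi(\mathbf w)=R^2\|\mathbf w-\mathbf u/\gamma\|^2$. Since $(\mathbf u/\gamma-\mathbf w)\cdot\mathbf d\ge\ell$, expanding the square as in Crammer et al. (2006) gives

$$\Psi(\mathbf w)-\Psi(\mathbf w+\eta\mathbf d)\ge R^2\big(2\eta\ell-\eta^2\|\mathbf d\|^2\big)=\frac{R^2\ell^2}{\|\mathbf d\|^2}\ge\ell^2.$$

So (2) holds with $\Psi$ in place of $\Phi$, and with $k_{i,n}$ replaced by the sum of the squared losses of the updates on shard $i$ in epoch $n$.

## 5 Conclusions

We have proved the mistake bound of McDonald et al. (2010) at full strength from two facts about one classical potential: each mistake lowers it by at least one, and it is convex. The first fact concerns only the learner and the second only the mixing step. For this reason the same few lines also handle stale weights and passive-aggressive updates.

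## References

S. Agmon. 1954. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:382–392.

Y. Censor, T. Elfving, and G. T. Herman. 2001. Averaging strings of sequential iterations for convex feasibility problems. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier.

M. Collins. 2002. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *Proceedings of EMNLP*.

K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. 2006. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585.

R. O. Duda and P. E. Hart. 1973. *Pattern Classification and Scene Analysis*. Wiley.

R. O. Duda, P. E. Hart, and D. G. Stork. 2001. *Pattern Classification*, second edition. Wiley.

K. Jain, A. Raj, S. Prakash, and G. Varma. 2026. Distributed perceptron under bounded staleness, partial participation, and noisy communication. arXiv:2601.10705.

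J. Komiyama, H. Oiwa, and H. Nakagawa. 2014. Robust distributed training of linear classifiers based on divergence minimization principle. In *Proceedings of ECML PKDD*.

R. McDonald, K. Hall, and G. Mann. 2010. Distributed training strategies for the structured perceptron. In *Proceedings of NAACL-HLT*, pages 456–464.

T. S. Motzkin and I. J. Schoenberg. 1954. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:393–404.

A. B. Novikoff. 1962. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*.

T. Qin, S. R. Etesami, and C. A. Uribe. 2022. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719.

F. Rosenblatt. 1958. The perceptron: A probabilistic model for information storage and organization in the brain. *Psychological Review*, 65(6):386–408.
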